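# Leave-One-Out Kernel Selection: A Sharp Oracle Inequality in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression is usually tuned by leave-one-out cross-validation, yet the distribution-free theory of this procedure lags far behind that of a hold-out set. With $n$ samples and $M$ candidate kernels, the known oracle inequalities have a remainder of order $\sqrt{\log M/n}$ or $M\log n/n$. They cover only window and histogram kernels, and for windows their constants grow with the dimension.

We prove that, for bounded responses, the selected estimate comes within a factor $1+\varepsilon$ of the best candidate trained on the same full sample, with a remainder of order $\log M\log n/(\varepsilon n)$. The result holds with high probability and an absolute constant, for all nonnegative kernels, input spaces and distributions. A matching lower bound shows that the remainder is optimal in $M$, $n$ and $\varepsilon$, including the factor $\log n$, which hold-out inequalities do not have.

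The proof writes a kernel estimate as the expected label of the best sample under a random ranking. It therefore also covers averages of kernel estimates, such as Mondrian forests. The guarantee extends to bandwidths and bandwidth matrices optimized over a continuum.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathcal X\times[0,1]$, where $\mathcal X$ is any measurable space, and let $m(x)=\mathbb E[Y\mid X=x]$. A measurable kernel $K:\mathcal X\times\mathcal X\to[0,\infty)$ defines the Nadaraya–Watson estimate

$$f(x)=\frac{\sum_j K(x,X_j)Y_j}{\sum_j K(x,X_j)},\qquad \frac00=0. \tag{1}$$

Moving windows, histograms, Gaussian smoothers and softmax attention over labelled examples all have this form. Write $f_{-i}$ for the estimate computed without sample $i$. The error and the cross-validation score are

$$R=\int (f-m)^2\,dP_X,\qquad \mathrm{CV}=\frac1n\sum_{i=1}^n\big(f_{-i}(X_i)-Y_i\big)^2 .$$

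Given candidates $h=1,\dots,M$, standard practice is to use a minimizer $\hat h$ of $\mathrm{CV}_h$.

For selection on a hold-out set of size proportional to $n$, the price of choosing among the candidates is of order $\log M/n$ [1, Ch. 7]. To our knowledge, it has remained open whether leave-one-out kernel selection has a comparable distribution-free guarantee. The $n$ validation errors are dependent, and in high dimension one sample can dominate almost every prediction. We settle the question by showing that, with probability at least $1-\delta$,

$$R_{\hat h}\le(1+\varepsilon)\min_h R_h+C\,\frac{\log(2M/\delta)\,\log n}{\varepsilon n}, \tag{2}$$

and that this remainder cannot be improved.

**Related Literature.** Härdle and Marron [2] proved asymptotic optimality of the cross-validated bandwidth under density and smoothness assumptions. Fixed-design results for linear smoothers [3, 4] bound the operator norm of the smoothing matrix, which here can be of order $\sqrt n$. The closest results are those of Walk [5] and Györfi, Kohler, Krzyżak and Walk [1, Ch. 8]. For $\{0,1\}$-valued kernels under a covering condition, the latter bound the expected error with remainder $\sqrt{\log M/n}$, or $M\log n/n$ when the leading constant exceeds one. Inequalities for $V$-fold cross-validation [6], applied to bandwidth matrices in [7], scale with the inverse size of a validation fold and are vacuous for leave-one-out. For nearest neighbors, [8, 9] give square-root rates with dimension-dependent constants. With a window kernel and $Y\equiv1$, the error $R$ is a metric missing mass, whose leave-one-out estimate has known mean-square bounds [10, 11].

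Several of our tools have earlier sources. Random rankings come from choice theory [12]. Averaging an exponential bound over permutations is due to Hoeffding [13], and [14] averages over permutations to validate nearest neighbor rules. Our estimator (3) is a form of the jackknife [15]; leave-one-out differences of a best-of-set statistic are also averaged over all subsets in [16], for gradient estimation. Revealing short certificates in random order follows [17], fixing a few exceptional coordinates follows [18], and the ordering in Section 3 is a weighted version of that in [19].

**Overview and Contributions.** Our aim is to bound the fluctuations of $\mathrm{CV}$ in terms of the error $R$ on the observed sample. The errors on its subsamples cannot serve this purpose, since they may be much larger. Put

$$a_i=f_{-i}(X_i)-m(X_i),\qquad \xi_i=Y_i-m(X_i),$$

so that $n\,\mathrm{CV}=\|\xi\|^2+\|a\|^2-2\langle\xi,a\rangle$. The first term is the same for all candidates. Section 2 shows that $\|a\|^2$ is close to $nR$, using a nonnegative unbiased estimator of each $a_i^2$ from part of the sample. Section 3 controls $\langle\xi,a\rangle$ by an inequality for quadratic forms that needs no bound on the operator norm. Section 4 gives (2), its extension to continuous families, and the lower bound.

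Throughout, $n\ge2$, $u\ge1$ and $\varepsilon\in(0,1]$. The letters $C,c$ denote positive absolute constants that may change between lines. Appendix A.1 states the classical inequalities we use.

**How to Apply this Result.** The usual algorithm needs no change. For each candidate, form the kernel matrix, zero its diagonal, normalize its nonzero rows to obtain $W$, and compute $\|WY-Y\|^2/n$. Select a candidate with the smallest value. The candidates must be fixed independently of the sample, but they need not be symmetric, smooth or positive definite.

## 2 Noiseless Targets

### 2.1 A Ranking Representation

Consider a rule that predicts $\sum_j w_jY_j$ at $x$, where the weights are measurable functions of $x$ and the training inputs. Call the rule *ranked* if, for every $x$ and every finite sequence $x_1,\dots,x_N$, there is a random list of distinct elements of $[N]$ with the following property. When the rule is trained on any subsequence $I$,

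$$w_j=\mathbb P[\,j\text{ is the first entry of the list that lies in }I\,],\qquad j\in I.$$

Every kernel estimate (1) is ranked. To see this, draw i.i.d. standard exponentials $E_j$ and list the indices with $K(x,x_j)>0$ in increasing order of $E_j/K(x,x_j)$. An average of ranked rules is ranked, by first drawing the component. This includes forests whose partitions are independent of the sample. **All our upper bounds hold for every ranked rule.**

Deleting a sample changes the selected label only if that sample was first. Hence $\sum_i|f(x)-f_{-i}(x)|\le1$ for every $x$, and

$$\Big|\sum_{i=1}^n\int(f_{-i}-m)^2\,dP_X-nR\Big|\le2 .$$

We refer to this as the deletion bound.

### 2.2 An Unbiased Sequential Estimator

Fix $Q\subseteq[n]$ and let $\Phi=[n]\setminus Q$. Let $\pi$ be a uniform ordering of $\Phi$, and let $P_i$ be the set of predecessors of $i\in\Phi$. For a real function $F$ on subsets of $\Phi\setminus i$, define

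$$\widehat F(P)=F(P)+\sum_{j\in P}\big(F(P)-F(P\setminus j)\big). \tag{3}$$

**Lemma 1.** $\mathbb E_\pi\widehat F(P_i)=F(\Phi\setminus i)$.

*Proof.* Let $\bar F_t$ be the average of $F$ over all subsets of size $t$. The size of $P_i$ is uniform on $\{0,\dots,|\Phi|-1\}$. Given that it is $t$, the mean of (3) is $(t+1)\bar F_t-t\bar F_{t-1}$. The sum over $t$ telescopes to $|\Phi|\,F(\Phi\setminus i)$. ∎

**Corollary 1.** *Let $s$ be uniform on $\{\pm1\}^n$. Suppose that, for each $i\in\Phi$, the value $F_i(P)$ depends on $s$ only through its coordinates in $P\cup Q$. Then for all real $\lambda$,*

$$\mathbb E_s\exp\Big(\lambda\sum_{i\in\Phi}s_iF_i(\Phi\setminus i)-\frac{\lambda^2}2\sum_{i\in\Phi}\mathbb E_\pi\big[\widehat F_i(P_i)^2\big]\Big)\le1 .$$

*Proof.* Fix $\pi$. Reveal the signs in $Q$, and then the others in the order $\pi$. Each $\widehat F_i(P_i)$ is known before $s_i$ is revealed. Since $\cosh t\le e^{t^2/2}$,

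$$\mathbb E_s\exp\sum_{i\in\Phi}\Big(\lambda s_i\widehat F_i(P_i)-\frac{\lambda^2}{2}\widehat F_i(P_i)^2\Big)\le1 .$$

Average over $\pi$, move this average into the exponent by Jensen's inequality, and apply Lemma 1. ∎

### 2.3 A Nonnegative Estimator of the Squared Error

If an estimator takes values in $[0,\kappa]$, its second moment is at most $\kappa$ times its mean. We now choose $F$ so that (3) has this property.

Draw $2n$ i.i.d. samples $(X_j^e,Y_j^e)$, indexed by $j\in[n]$ and $e\in\{\pm1\}$, together with independent uniform signs $s_j$. The points $(j,s_j)$ are *present* and form the training sample. The other points are *absent*. Condition on the $2n$ samples, and define

$$\ell_{ie}=\big(f_{-i}(X_i^e)-m(X_i^e)\big)^2 .$$

Fix $(i,e)$. Let $\mathcal L$ be the random list for the query $X_i^e$ and the $2(n-1)$ points outside pair $i$. Read $\mathcal L$ from the top, stopping at the first present point or at the end. Let $V(\mathcal L,s)\subseteq[n]\setminus i$ be the set of pair indices of the entries read. Let $y(\mathcal L,s)$ be the label of the present point found, or $0$ if there is none. Then $f_{-i}(X_i^e)=\mathbb E_{\mathcal L}\,y$.

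For $i\in\Phi$ and $P\subseteq\Phi\setminus i$, set

$$\begin{aligned}
\mathrm{lo}(P)&=\mathbb E_{\mathcal L}\big[y\,\mathbf 1\{V\subseteq P\cup Q\}\big],\\
\mathrm{hi}(P)&=1-\mathbb E_{\mathcal L}\big[(1-y)\,\mathbf 1\{V\subseteq P\cup Q\}\big],\\
F_{ie}(P)&=\operatorname{dist}\big(m(X_i^e),[\mathrm{lo}(P),\mathrm{hi}(P)]\big)^2 .
\end{aligned}$$

The signs in $P\cup Q$ determine whether the reading stops before it meets any other pair, and in that case they determine $y$. Thus $F_{ie}(P)$ depends only on those signs. For $P=\Phi\setminus i$, the interval is the single point $f_{-i}(X_i^e)$, so $F_{ie}(\Phi\setminus i)=\ell_{ie}$.

**Lemma 2.** *Let $D_{ie}(s,Q)=\mathbb E_{\mathcal L}|V(\mathcal L,s)\setminus Q|$. For all $P$,*

$$0\le\widehat F_{ie}(P)\le1+2D_{ie}(s,Q).$$

*Proof.* Removing $j$ from $P$ can only widen the interval, and it moves each endpoint by at most $\mathbb P_{\mathcal L}[j\in V]$. The distance to the interval lies in $[0,1]$, so

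$$0\le F_{ie}(P)-F_{ie}(P\setminus j)\le2\,\mathbb P_{\mathcal L}[j\in V].$$

Sum over $j\in P$, using $P\cap Q=\emptyset$ and $0\le F_{ie}\le1$. ∎

A list can begin with about $u$ absent points with probability $e^{-u}$. Taking $Q=\emptyset$ would therefore cost a second factor $\log M$ in (2). The next lemma avoids this loss.

**Lemma 3.** *Given the $2n$ samples, there is a family $\mathcal Q$ of at most $e^u$ subsets of $[n]$, each of size at most $3u$, with the following property. With probability at least $1-e^{-u}$ over $s$, some $Q\in\mathcal Q$ satisfies*

$$\max_{i,e}D_{ie}(s,Q)\le\Lambda+2,\qquad \Lambda=2\log_2(24n^4).$$

The proof is in Appendix A.2.

### 2.4 A Relative Deviation Bound

**Theorem 1.** *For every ranked rule, with probability at least $1-5e^{-u}$,*

$$\big|\,\|a\|^2-nR\,\big|\le\varepsilon nR+\frac{Cu\log n}{\varepsilon}.$$

*Proof.* Assume first that $\varepsilon\le1/2$. Let $S=\sum_i\ell_{i,s_i}=\|a\|^2$ and $S'=\sum_i\ell_{i,-s_i}$. Then

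$$S-S'=\sum_is_i(\ell_{i+}-\ell_{i-}),\qquad S+S'=\sum_i(\ell_{i+}+\ell_{i-}).$$

Put $\kappa=2\Lambda+5$ and $\lambda=2\varepsilon/\kappa$. For each $Q\in\mathcal Q$, apply Corollary 1 to $F_i=F_{i+}-F_{i-}$ with both $\lambda$ and $-\lambda$. Each index in $Q$ contributes at most one to $|S-S'|$. By Markov's inequality, except with probability $2e^{-2u}|\mathcal Q|\le2e^{-u}$, every $Q\in\mathcal Q$ satisfies

$$|S-S'|\le|Q|+\frac\lambda2\sum_{i\notin Q}\mathbb E_\pi\big[\widehat F_i(P_i)^2\big]+\frac{2u}\lambda .$$

For the set $Q$ supplied by Lemma 3, both $\widehat F_{i+}$ and $\widehat F_{i-}$ lie in $[0,\kappa]$. Hence $\widehat F_i^2\le\kappa(\widehat F_{i+}+\widehat F_{i-})$, and Lemma 1 bounds the sum by $\kappa(S+S')$. This gives

$$|S-S'|\le\varepsilon(S+S')+3u+\kappa u/\varepsilon .$$

Since $S+S'\le2S'+|S-S'|$, we obtain $|S-S'|\le4\varepsilon S'+Cu\log n/\varepsilon$.

Now condition on the training sample instead. The absent points are independent fresh samples, so $S'$ is a sum of independent $[0,1]$-valued variables. By the deletion bound, its mean is within $2$ of $nR$. Bernstein's inequality gives $|S'-nR|\le\varepsilon nR+Cu/\varepsilon$, except with probability $2e^{-u}$.

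Together these bounds yield $|S-nR|\le9\varepsilon nR+Cu\log n/\varepsilon$. Replace $\varepsilon$ by $\varepsilon/9$. ∎

## 3 Noisy Targets

### 3.1 A Self-Normalized Bound for Quadratic Forms

The Hanson–Wright inequality bounds a quadratic form through the Frobenius and operator norms of its matrix. When one column is heavy, both norms are large, although the realized prediction error may be small. We need a bound in terms of the realized error.

**Theorem 2.** *Let $W\in\mathbb R^{n\times n}$ have zero diagonal and $\sum_j|W_{ij}|\le1$ for all $i$. Let $b\in\mathbb R^n$, let $s$ be uniform on $\{\pm1\}^n$, and put $v=Ws+b$. With probability at least $1-12e^{-u}$,*

$$|\langle s,v\rangle|\le\varepsilon\|v\|^2+\frac{Cu\log n}{\varepsilon}.$$

*Proof.* **Ordering.** Every principal submatrix of $W$ has a column with absolute sum at most one, because all its rows have absolute sum at most one. Place such an index last, delete it, and repeat. After relabelling, $\sum_{i\le j}|W_{ij}|\le1$ for every $j$.

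Let $U$ be the strictly upper triangular part of $W$. Its absolute row and column sums are at most one, so $\|U\|_{\rm op}\le1$. Put

$$\tau=\|U\|_F^2=\operatorname{tr}(U^\top W).$$

**A spectral bound on $\tau$.** Both $U^\top$ and $W$ have absolute row sums at most one. The eigenvalues $z_l$ of $U^\top W$ therefore satisfy $|z_l|\le1$. Write $\sigma_l$ for singular values in decreasing order. Using $t\log2\le\log(1+t)$ on $[0,1]$ and the Weyl–Horn inequality,

$$\tau\log2\le\sum_l\log(1+|z_l|)\le\sum_l\log\big(1+\sigma_l(U)\sigma_l(W)\big).$$

Let $\gamma=2\log(1+\sqrt n)$. Each summand on the right is at most $\gamma/2$, because $\sigma_l(W)\le\|W\|_F\le\sqrt n$. It is also at most $(\sigma_l(U)^2+\sigma_l(W)^2)/2$. Hence $\tau\log2\le\tau/2+\nu/2$, where

$$\nu=\sum_l\min\{\sigma_l(W)^2,\gamma\}.$$

In particular, $\tau\le3\nu$.

**A lower bound on $\|v\|$.** By the singular value decomposition, there is a matrix $\Gamma$ with $\|\Gamma\|_{\rm op}\le1$ such that $\Gamma W$ has singular values $\min\{\sigma_l(W),\sqrt\gamma\}$. The function $s\mapsto\|\Gamma(Ws+b)\|$ is convex, $\sqrt\gamma$-Lipschitz and at most $\|v\|$. Its second moment is $\nu+\|\Gamma b\|^2\ge\nu$. Convex concentration gives $\sqrt\nu\le\|v\|+C\sqrt{\gamma u}$, except with probability $4e^{-u}$. On this event,

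$$\tau\le C\big(\|v\|^2+u\log n\big). \tag{4}$$

**The two triangular parts.** Coordinate $i$ of $v-Us$ depends only on $s_1,\dots,s_{i-1}$. The martingale argument in Corollary 1, the Hanson–Wright inequality and convex concentration give, respectively,

$$\begin{aligned}
|\langle s,v-Us\rangle|&\le\tfrac\varepsilon2\|v-Us\|^2+u/\varepsilon,\\
|\langle s,Us\rangle|&\le C(\sqrt{u\tau}+u),\\
\|Us\|&\le\sqrt\tau+C\sqrt u .
\end{aligned}$$

Their total failure probability is at most $8e^{-u}$. Since $\sqrt{u\tau}\le\varepsilon\tau+u/\varepsilon$, they imply

$$|\langle s,v\rangle|\le C\varepsilon(\|v\|^2+\tau)+Cu/\varepsilon.$$

Substitute (4) and divide $\varepsilon$ by a constant. ∎

### 3.2 The Cross-Validation Score

**Theorem 3.** *For every ranked rule, with probability at least $1-19e^{-u}$,*

$$\Big|\mathrm{CV}-\frac{\|\xi\|^2}n-R\Big|\le\varepsilon R+\frac{Cu\log n}{\varepsilon n}.$$

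*Proof.* Condition on $X_1,\dots,X_n$. Then $a_i=\sum_{j\ne i}w_{ij}Y_j-m(X_i)$, with fixed nonnegative weights whose row sums are at most one.

For each $X_j$, draw two conditionally independent labels $Y_j^\pm$ and a uniform sign $s_j$. Set

$$Y_j=Y_j^{s_j},\qquad \xi_j'=Y_j^{-s_j}-m(X_j),\qquad \Delta_j=(Y_j^+-Y_j^-)/2 .$$

Given the pairs of labels, the vector $v$ with $v_i=\Delta_ia_i$ has the form required by Theorem 2, with $W_{ij}=\Delta_iw_{ij}\Delta_j$ for $i\neq j$. Moreover, $\|v\|\le\|a\|/2$ and

$$\langle\xi,a\rangle=\langle\xi',a\rangle+2\langle s,v\rangle .$$

Given the training sample, the $\xi_j'$ are independent and centered, and each lies in an interval of length one. Hoeffding's inequality gives $|\langle\xi',a\rangle|\le\sqrt{u/2}\,\|a\|$, except with probability $2e^{-u}$. Together with Theorem 2, this yields

$$|\langle\xi,a\rangle|\le\varepsilon\|a\|^2+Cu\log n/\varepsilon .$$

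Insert this bound and Theorem 1 into $n\,\mathrm{CV}-\|\xi\|^2=\|a\|^2-2\langle\xi,a\rangle$, and divide $\varepsilon$ by a constant. ∎

## 4 Model Selection

### 4.1 Finitely Many Candidates

**Theorem 4.** *For every distribution on $\mathcal X\times[0,1]$, any $M$ ranked rules and any $\delta\in(0,1)$, with probability at least $1-\delta$, every minimizer $\hat h$ of $\mathrm{CV}_h$ satisfies (2).*

*Proof.* Apply Theorem 3 to each candidate with accuracy $\varepsilon/3$ and $u=\log(19M/\delta)$, and call the additive term $\rho$. With probability at least $1-\delta$, for every $h$,

$$(1-\tfrac\varepsilon3)R_{\hat h}-\rho\le\mathrm{CV}_{\hat h}-\frac{\|\xi\|^2}n\le\mathrm{CV}_h-\frac{\|\xi\|^2}n\le(1+\tfrac\varepsilon3)R_h+\rho .$$

Finally, $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

In particular, $R_{\hat h}/\min_hR_h\to1$ in probability whenever

$$\frac{n\min_hR_h}{\log(2M)\log n}\to\infty$$

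in probability. The distribution, the dimension and the candidates may all change with $n$.

### 4.2 Bandwidths and Bandwidth Matrices

Let $X$ lie in the unit ball of $\mathbb R^d$. Consider the kernels

$$K_A(x,x')=\exp\big(-\|A(x-x')\|^2\big),$$

where $A$ ranges over the matrices of operator norm at most $n$ in a fixed linear space of dimension $p\ge1$. A scalar bandwidth has $p=1$, one bandwidth per feature has $p=d$, and a learned map to $r$ coordinates has $p=rd$.

**Corollary 2.** *With probability at least $1-\delta$, every minimizer $\hat A$ of $\mathrm{CV}_A$ satisfies*

$$R_{\hat A}\le(1+\varepsilon)\inf_AR_A+C\,\frac{\big(p\log n+\log(1/\delta)\big)\log n}{\varepsilon n}.$$

*Proof.* The derivative of (1) with respect to $\log K(x,X_j)$ is $w_j(Y_j-f(x))$. The absolute values of these derivatives sum to at most one. Also, $|\log K_A-\log K_{A'}|\le8n\|A-A'\|_{\rm op}$.

Take a $1/(8n^2)$-net of the parameter set with at most $(1+16n^3)^p$ elements. Replacing $A$ by its nearest net point changes every prediction by at most $1/n$, and hence changes $R_A$ and $\mathrm{CV}_A$ by at most $2/n$. A union bound over the net makes Theorem 3 uniform in $A$. Conclude as in Theorem 4. ∎

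### 4.3 A Matching Lower Bound

A histogram cell of probability about $\log n/n$ can be empty, and it then adds about $\log n/n$ to the error. The cross-validation score responds only to cells that contain exactly one sample. These two counts can be nearly independent, which makes the factor $\log n$ unavoidable.

**Theorem 5.** *There are absolute constants $c,M_0,n_0$ with the following property. Suppose that $n\ge n_0$, $M\ge M_0$ and $\varepsilon^{-2}\log M\le n^{1/10}$. Then there are a distribution and $M$ histogram kernels such that, with ties broken by smallest index,*

$$\mathbb P\Big[R_{\hat h}\ge(1+\varepsilon)\min_hR_h+c\,\frac{\log M\,\log n}{\varepsilon n}\Big]\ge\frac12 .$$

The proof is in Appendix A.3.

## 5 Conclusions and Outlook

Leave-one-out cross-validation selects among arbitrary kernel estimates at a cost of order $\log M\log n/(\varepsilon n)$, with no geometric or smoothness assumption. This order is exact when the benchmark is the best candidate on the observed sample. Our lower bound does not determine whether the factor $\log n$ is needed against the weaker benchmark $\min_h\mathbb E R_h$. It would also be useful to treat unbounded responses, local polynomial estimates with signed weights, and trees whose splits depend on the labels.

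## A Additional Statements and Proofs

### A.1 Classical Inequalities

Besides the inequalities of Hoeffding, Bernstein and Chernoff, we use the following. Here $s$ is uniform on $\{\pm1\}^n$.

**Weyl–Horn** [20, §3.3]. If $A,B$ are square matrices of the same size and $z_l$ are the eigenvalues of $AB$, then

$$\sum_l\log(1+|z_l|)\le\sum_l\log\big(1+\sigma_l(A)\sigma_l(B)\big).$$

**Convex concentration** [21]. If $g$ is convex and $\rho$-Lipschitz, then

$$\mathbb P\big[|g(s)-\operatorname{Med}g|\ge t\big]\le4e^{-t^2/(16\rho^2)}.$$

For $g\ge0$, integrating this tail shows that the median is within $C\rho$ of $(\mathbb Eg^2)^{1/2}$. Thus $|g(s)-(\mathbb Eg^2)^{1/2}|\le C\rho\sqrt u$ with probability at least $1-4e^{-u}$.

**Hanson–Wright** [22]. If $U$ has zero diagonal, then with probability at least $1-2e^{-u}$,

$$|\langle s,Us\rangle|\le C\big(\sqrt u\,\|U\|_F+u\|U\|_{\rm op}\big).$$

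**Reverse Chernoff** [23]. If $Z$ is binomial with success probability at most $1/2$ and mean $\mu$, and if $0<\theta\le1/2$ and $\theta^2\mu\ge3$, then

$$\mathbb P[Z\le(1-\theta)\mu]\ge e^{-9\theta^2\mu}.$$

### A.2 Proof of Lemma 3

**A small collection of lists.** Call a quadruple $(i,e,s,Q)$ *deep* if the random list for $(i,e)$ satisfies

$$|V(\mathcal L,s)\setminus Q|>\Lambda+1 \tag{5}$$

with probability at least $1/n$. Draw $3n^2$ independent copies of each of the $2n$ random lists. For a given deep quadruple, the probability that none of its copies satisfies (5) is at most $e^{-3n}$. There are at most $2n4^n$ quadruples, and $2n4^ne^{-3n}<1$. We can therefore fix $6n^3$ lists so that every deep quadruple has a copy satisfying (5).

Let $\mathcal B$ be the family of nonempty prefixes of these lists, viewed as sets of points. Then $|\mathcal B|\le12n^4=2^{\Lambda/2}/2$.

**The exceptional set.** Given $s$, start from $G=\emptyset$. While some $B\in\mathcal B$ consists entirely of absent points and has $|B\setminus G|>\Lambda$, replace $G$ by $G\cup B$. If the process stops after $r$ steps, then $G$ is a union of $r$ members of $\mathcal B$, all its points are absent, and $|G|\ge\Lambda r$.

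A fixed set of $t$ points is entirely absent with probability at most $2^{-t}$. Put $k=2u/\log2\le3u$. If $|G|>k$, then $r\ge1$ and $|G|\ge(\Lambda r+k)/2$. Therefore

$$\mathbb P[|G|>k]\le\sum_{r\ge1}|\mathcal B|^r\,2^{-(\Lambda r+k)/2}\le2^{-k/2}=e^{-u}.$$

Consider all unions of at most $k/\Lambda$ members of $\mathcal B$ that contain at most $k$ points. Let $\mathcal Q$ consist of their sets of pair indices. This family does not depend on $s$, and

$$|\mathcal Q|\le(|\mathcal B|+1)^{k/\Lambda}\le2^{k/2}=e^u .$$

When $|G|\le k$, the set $Q$ of pair indices of $G$ belongs to $\mathcal Q$.

**The depth bound.** By the stopping rule, the initial run of absent points in each fixed list has at most $\Lambda$ points outside $G$. No fixed list then satisfies (5), so no quadruple $(i,e,s,Q)$ with this $s$ and $Q$ is deep. Since $|V|\le n$ always, $D_{ie}(s,Q)\le\Lambda+1+n\cdot(1/n)$. ∎

### A.3 Proof of Theorem 5

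**Construction.** Set

$$\mu=\begin{cases}\log M/(288\varepsilon^2),&\varepsilon\le1/8,\\ (\log M)/4,&\varepsilon>1/8,\end{cases}\qquad N=\lfloor n^{1/3}\rfloor,\qquad L=\log(N/\mu).$$

For large $M_0$ and $n_0$, we have $1\le\mu\le n^{1/10}$ and $\frac15\log n\le L\le\log n$. Let $X$ be uniform on $[0,1]^M$ and let $Y\equiv1$. Candidate $h$ partitions coordinate $h$ into $N$ small cells of length $L/n$ and one remaining cell. Its kernel is the indicator of sharing a cell.

For each candidate, let $T$ be the number of samples in small cells. Let $N_0$ and $N_1$ count the small cells with zero samples and one sample. These counts are independent across candidates. When $T\le n-2$,

$$R=N_0L/n,\qquad \mathrm{CV}=N_1/n. \tag{6}$$

**Poisson comparison.** Let $\mathbb P_0$ be the law under which one candidate's small-cell counts are independent $\mathrm{Poisson}(L)$ variables. With $p=NL/n$, the true law has density

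$$\frac{n!}{(n-T)!\,n^T}\,(1-p)^{n-T}e^{np}$$

with respect to $\mathbb P_0$. For $T\le n^{2/5}$, its logarithm is $O(T^2/n+np^2+pT)=o(1)$, so it lies in $[1/2,2]$.

Under both laws, $T$ has mean $NL$. Under $\mathbb P_0$, the count $N_1$ is binomial with mean $\mu L$. Chernoff bounds and the density bound show that

$$\mathcal E=\{T\le n^{2/5},\ N_1\le n^{1/5}\}$$

fails with probability at most $\eta=3e^{-n^{1/5}}$ under either law. Since $\log M\le n^{1/10}$, we have $M\eta=o(1)$. In particular, (6) holds for all candidates with probability $1-o(1)$. We may therefore analyze the selector $\hat h$ that minimizes $N_1$.

**The selected candidate.** Under $\mathbb P_0$, given $N_1=j\le n^{1/5}$, the count $N_0$ stochastically dominates $\mathrm{Bin}(N-j,e^{-L})$. This binomial has mean in $[\mu-1,\mu]$ and variance at most $\mu$. Chebyshev's inequality gives

$$\mathbb P_0\big[N_0<\mu-11\sqrt\mu\ \big|\ N_1=j\big]\le1/100 .$$

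Let $g_h(j)$ be the probability, over the other candidates' counts, that $h$ is selected when its own $N_1$ equals $j$. By independence and two applications of the density bound,

$$\begin{aligned}
\mathbb P\big[\hat h=h,\ N_0^{(h)}<\mu-11\sqrt\mu\big]
&\le\eta+\tfrac2{100}\,\mathbb E_0\,g_h(N_1)\\
&\le2\eta+\tfrac4{100}\,\mathbb P[\hat h=h].
\end{aligned}$$

Summing over $h$ shows that $N_0^{(\hat h)}\ge\mu-11\sqrt\mu$ with probability at least $0.96-o(1)$.

**The best candidate.** Under $\mathbb P_0$, the count $N_0$ is binomial with mean $\mu$. If $\varepsilon\le1/8$, the reverse Chernoff bound gives

$$\mathbb P_0[N_0\le(1-4\varepsilon)\mu]\ge M^{-1/2}.$$

If $\varepsilon>1/8$, then

$$\mathbb P_0[N_0=0]=(1-\mu/N)^N\ge e^{-2\mu}=M^{-1/2}.$$

In either case, the true probability of the event is at least $(M^{-1/2}-\eta)/2\ge M^{-1/2}/4$. Some candidate achieves it with probability at least $1-e^{-\sqrt M/4}$.

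**Conclusion.** For large $M_0$ and $n_0$, all these events hold together with probability at least $1/2$. If $\varepsilon\le1/8$, then $\varepsilon^2\mu=\log M/288\ge121$, and

$$N_0^{(\hat h)}-(1+\varepsilon)\min_hN_0^{(h)}\ge3\varepsilon\mu-11\sqrt\mu\ge2\varepsilon\mu .$$

If $\varepsilon>1/8$, the left side is at least $\mu-11\sqrt\mu\ge\mu/2$. Both bounds are at least $c\log M/\varepsilon$. Multiplying by $L/n$ and using (6) proves the theorem. ∎
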